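\documentclass[pra,10pt,aps,twocolumn,floatfix]{revtex4-1}

\usepackage{amsmath,amsfonts,amssymb,bbm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\pfend}{\hfill$\square$\par\medskip}
\newcommand{\cc}{{\mathbbm{C}}}
\newcommand{\id}{{\mathbbm{1}}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\avg}[1]{\langle\psi|#1|\psi\rangle}

\begin{document}

\title{Short windows in matrix product state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

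\begin{abstract}
A matrix product state of bond dimension $d^{\kappa-1}$ on an open chain of $N$ qudits can be learned with unitary control of $\kappa$ neighbouring sites. Certifying it from reduced density matrices with a parent Hamiltonian takes windows of $2\kappa-1$ sites. Here we determine what shorter windows reveal, for fixed $d,\kappa\ge2$, large $N$, and states prepared by a staircase of independent Haar random gates. Almost surely, the exact reductions to $\kappa$ consecutive sites determine the state among all pure and mixed states, and those to $\kappa-1$ sites do not. However, for every window length from $\kappa$ to $2\kappa-2$, certification from these reductions without assumptions on the laboratory state requires a precision doubly exponential in $N$, with probability tending to one. Indeed, a circuit of constant depth produces a nearly orthogonal state whose reductions are exactly the same in the bulk and doubly exponentially close at the ends. For windows of $\kappa$ sites we find the optimal exponent relating local error to infidelity up to a constant factor: it is of order $2^{-N/2}$.
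\end{abstract}

\maketitle

\section{Introduction}

An experiment on a long chain of quantum systems can estimate the state of a few neighbouring sites far more easily than the state of the whole chain. For matrix product states (MPS) such local information can be enough. Its cost grows exponentially with the number of sites examined together, so the length of this window is the resource one most wants to save.

Cramer \emph{et al.}~\cite{Cramer} gave two tomography schemes for MPS. For local dimension $d$ and bond dimension $D=d^{\kappa-1}$, the first disentangles the chain with unitaries on $\kappa$ sites. The second uses only reductions to $k$ consecutive sites and certifies its estimate with a parent Hamiltonian \cite{FNW,PG}; it has since been used in experiment \cite{Lanyon}. For a generic state the parent Hamiltonian needs $k=2\kappa-1$, as does reconstruction by linear inversion \cite{Baumgratz,Holz}. Shorter windows in the bulk have reductions of full rank. Ref.~\cite{Cramer} notices the discrepancy for the cluster state, where $\kappa=2$ and $k=3$, and attributes it to the low rank that the unitary scheme finds at the boundary. This suggests a question. Can the boundary be exploited \emph{without} unitary control, so that the window is halved, and at what price?

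Generic vectors in the full Hilbert space are determined by reductions to a fixed fraction of the sites \cite{LW,JL,Chen}, but MPS form a null set to which those results do not apply. Karuvade \emph{et al.}~\cite{Karuvade} constructed a six-qubit state that is determined by its two-body reductions without being the unique ground state of a two-body Hamiltonian. Yu \emph{et al.}~\cite{Yu} recently proved that determination by reductions is always robust, in the sense that the global error is bounded by some positive power of the local error. In their worked examples this power, for the trace distance, is at least $1/4$. Parent Hamiltonians of short range are studied in Ref.~\cite{Schuch}, and general Hamiltonians with an MPS eigenstate in Refs.~\cite{Garre,Wang}.

In this work we answer the question for random MPS on long open chains. The window can be halved, and no further. The price is a doubly exponential precision, and it must be paid as soon as a single site is removed from the window of $2\kappa-1$ sites. Thus the phenomenon of Ref.~\cite{Karuvade} is typical throughout the intermediate range, and the exponent of Ref.~\cite{Yu} is exponentially small there.

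\section{Results}

Fix $d,\kappa\ge2$ and put $\ell=\kappa-1$, $D=d^\ell$. Throughout, $c,C>0$ denote constants that depend only on $d$ and $\kappa$ and may change from line to line. We consider the \emph{staircase states}
\begin{equation}\label{stair}
\ket\psi=W_1W_2\cdots W_{N-\ell}\ket{0\cdots0},
\end{equation}
where $W_j$ is a unitary on the sites $[j,j+\ell]$. These are exactly the states with Schmidt rank at most $D$ across every cut \cite{Schoen,Cramer}. We draw the $W_j$ independently from the Haar measure.

Write $\psi_I$ and $\varrho_I$ for the reductions of $\ket\psi$ and of the laboratory state $\varrho$ to an interval $I$, and set
\begin{equation}
\epsilon_k(\varrho)=\max_{|I|=k}\|\varrho_I-\psi_I\|_{\rm tr}.
\end{equation}
The \emph{robustness exponent} $\alpha_k$ is the supremum of the $\alpha>0$ for which some $K=K(\psi,\alpha)$ satisfies
\begin{equation}
1-\avg{\varrho}\le K\epsilon_k(\varrho)^\alpha\quad\text{for all states }\varrho.
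\end{equation}
It is zero if there is no such $\alpha$. A Hamiltonian has \emph{range} $k$ if it is a sum of Hermitian terms on $k$ consecutive sites. For $k\ge2\kappa-1$, the state is almost surely the unique ground state of such a Hamiltonian \cite{FNW,PG}, and the fidelity bound of Ref.~\cite{Cramer} gives $\alpha_k=1$. Our first theorem covers all shorter windows.

\begin{theorem}\label{T1}
For $N\ge C$, the following hold almost surely.

(a) If $k<\kappa$, another staircase state has the same reductions to $k$ consecutive sites as $\ket\psi$.

(b) No other state, pure or mixed, has the same reductions to $\kappa$ consecutive sites, and
\begin{equation}
c\,2^{-N/2}\le\alpha_\kappa\le C\,2^{-N/2}.
\end{equation}

(c) If $\kappa\le k\le2\kappa-2$, then $c\,2^{-N/2}\le\alpha_k\le e^{-cN}$. Every Hamiltonian of range $k$ with eigenvector $\ket\psi$ acts trivially on all sites farther than $C$ from the ends.
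\end{theorem}

An exponent describes only the limit of small errors. The second theorem shows that the obstruction persists even if one merely wants to certify a nonnegligible fidelity.

\begin{theorem}\label{T2}
With probability tending to one as $N\to\infty$, the following hold.

(a) There is a circuit $U$ of depth at most $C$, with gates on at most $C$ consecutive sites, such that $\ket\phi=U\ket\psi$ satisfies
\begin{equation}
|\langle\psi|\phi\rangle|^2\le e^{-cN},\qquad
\epsilon_{2\kappa-2}(\phi)\le\exp(-e^{cN}).
\end{equation}
On all windows of $2\kappa-2$ sites farther than $C$ from the ends, the reductions of $\phi$ and $\psi$ are equal.

(b) Every state with $\epsilon_\kappa(\varrho)\le\exp(-3^N)$ satisfies $\avg\varrho\ge1-e^{-N}$.
\end{theorem}

We explain the mechanisms below and complete the proofs in the Methods.

\subsection{Scheme based on short windows: Reconstruction}\label{S:rec}

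Let $\Pi_n$ be the projector onto the support of $\psi_{[1,n]}$, regarded as an operator on the chain. Almost surely,
\begin{equation}
\id=\Pi_\ell\ge\Pi_{\ell+1}\ge\dots\ge\Pi_N=\ket\psi\bra\psi .
\end{equation}
The support of $\psi_{[1,n]}$ has dimension at most $D$, and the last $\ell$ of these $n$ sites carry $D^2$ independent observables. We show in the Methods that, almost surely, every operator on the support equals $\Pi_nO\Pi_n$ for some $O$ on those $\ell$ sites. Once the support is known, they therefore give access to everything that a disentangling circuit would have moved onto them. This is the notion of a faithful state from ancilla-assisted process tomography \cite{DAriano}.

Suppose that an isometry $V$ onto the support of $\psi_{[1,n-1]}$ has been found. Then $\psi_{[1,n]}=(V\otimes\id)\omega(V\otimes\id)^\dagger$ for a matrix $\omega$ of size at most $dD$. The reduction $\psi_{[n-\ell,n]}$ determines $\omega$ by linear inversion, and an isometry onto the support of $\omega$ is the next MPS tensor. From exact data one thus recovers $\ket\psi$ with $O(N)$ operations on matrices of constant size.

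The same property gives a fidelity bound. There is an observable $g_n$ on $[n-\ell,n]$ with
\begin{equation}\label{gn}
\Pi_{n-1}g_n\Pi_{n-1}=\Pi_{n-1}-\Pi_n ,
\end{equation}
and in particular $\avg{g_n}=0$. Let $\epsilon=\epsilon_\kappa(\varrho)\le1$ and $p_n=1-\tr[\varrho\Pi_n]$. The Cauchy--Schwarz inequality, applied to $g-\Pi g\Pi=(\id-\Pi)g+\Pi g(\id-\Pi)$, gives
\begin{equation}\label{recursion}
p_n\le p_{n-1}+\|g_n\|\big(\epsilon+2\sqrt{p_{n-1}}\big).
\end{equation}
Since $p_\ell=0$, induction yields
\begin{equation}\label{sweep}
p_n\le\big(1+3\max_{j\le n}\|g_j\|\big)^2\,\epsilon^{\,2^{\ell-n}}.
\end{equation}
Taking $\epsilon=0$ and $n=N$ proves uniqueness among all states.

\subsection{Scheme based on short windows: Cost of certification}

Equation~(\ref{recursion}) loses a square root at every site. Sweeping from both ends halves the number of losses, and Theorem~\ref{T1}(b) says that all but a bounded number of the remaining ones are unavoidable.

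The reason is that the bulk reductions to $2\kappa-2$ sites can be moved freely. For each observable in a local basis, we construct a local unitary rotation that changes its expectation to first order and leaves all the others fixed. Now perturb the state in the middle of the chain in a direction that is invisible to first order. A perturbation of size $t$ disturbs the nearby reductions by $O(t^2)$. Rotations of size $O(t^2)$ repair this and leave a disturbance $O(t^4)$ slightly farther out. The disturbance is doubly exponentially small when it reaches the ends, which are the only places where it cannot be repaired.

Theorem~\ref{T2}(a) applies to any post-processing of the estimated reductions and their error bars. It also bounds the number of copies if each copy is accessed through one adaptively chosen window of at most $2\kappa-2$ sites. Replacing $\psi$ by $\phi$ one copy at a time changes the output distribution by at most $\exp(-e^{cN})$ per copy, so distinguishing them takes doubly exponentially many copies.

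\subsection{Example: Qubits and nearest neighbours}

Take $d=\kappa=2$. The cluster state is a staircase state whose two-site reductions in the bulk are maximally mixed. They do not determine it, since a Pauli operator on a central site changes none of the reductions. By Theorem~\ref{T1}, almost every perturbation of its gates, however small, gives a state that \emph{is} determined by nearest-neighbour data. On a long chain the perturbed state is not a nondegenerate eigenstate of any nearest-neighbour Hamiltonian, and $\alpha_2$ is of order $2^{-N/2}$. With one more site in the window, $\alpha_3=1$.

\section{Discussion}

The two window lengths of Ref.~\cite{Cramer} are both sharp thresholds for random MPS. At $\kappa$ sites the reductions begin to determine the state. At $2\kappa-1$ sites they begin to do so with an exponent independent of $N$. Neither a frustrated Hamiltonian nor a nonlinear witness lowers the second threshold.

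Repeated square roots are familiar from Sturm's work on semidefinite programming \cite{Sturm}. He showed that, on bounded sets, a constraint violation $\epsilon$ implies a distance $O(\epsilon^{2^{-s}})$ from the feasible set, where $s$ is the singularity degree, and he gave a chain of inequalities attaining this bound. Matrix completion problems of large singularity degree have also been constructed \cite{Tanigawa}. By Theorem~\ref{T1}(b), the $\kappa$-site marginal problem of almost every staircase state has $s\ge N/2-C$.

Our results have three limits. The bond dimension is a power of $d$, and we have not estimated the constants. The proof uses the freedom to vary one gate at a time, so it does not cover translation invariant states. Finally, the lower bound concerns certification from reductions. The state $\phi$ has bounded bond dimension, but that dimension may exceed $D$, and protocols that use correlations between distant measurement outcomes are not restricted.

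\section{Methods}

With its first input fixed to $\ket0$, the gate $W_{n-\ell}$ is an isometry $A_n=\sum_sA_n^s\otimes\ket s$ from $\cc^D$ to $\cc^D\otimes\cH_n$, where $\cH_n=\cc^d$ and $A_n^s$ lies in the space $M_D$ of $D\times D$ matrices. We regard $A_n$ as a matrix with entries in $\cH_n$. In products of such matrices the entries are multiplied by the tensor product, and physical operators act entrywise. For an interval $I$ we write $A_I=\prod_{n\in I}A_n$, with components $A_I^s\in M_D$. The isometries
\begin{equation}
V_n=W_1\cdots W_{n-\ell}\big(\ket0^{\otimes(n-\ell)}\otimes\id\big):\cc^D\to\cH_{[1,n]}
\end{equation}
satisfy $V_n=V_{n-1}A_n$, and $\psi_{[1,n]}=V_n\sigma_nV_n^\dagger$ for a density matrix $\sigma_n$. Let $\Pi'_n$ be the support projector of $\psi_{[n,N]}$.

\subsection{Generic properties}

We use the standard principle that one example establishes a generic rank condition; see Ref.~\cite{Schuch} for its use with parent Hamiltonians.

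\begin{lemma}\label{L:gen}
Let $M$ be a nonzero matrix whose entries are rational functions of the real and imaginary parts of finitely many gates. Almost surely $M$ has its maximal rank. Its smallest nonzero singular value $s$ satisfies $\mathbb E\log^+(1/s)<\infty$.
\end{lemma}

\pf A product of unitary groups is a compact connected real analytic manifold. A polynomial $f$ that does not vanish identically on it has a null zero set, and $\log|f|$ is integrable by Weierstrass preparation. If the maximal rank is $r$, then $s^2\ge e_r/(\tr M^\dagger M)^{r-1}$, where $e_r$ is the sum of the squared moduli of the $r\times r$ minors. Both $e_r$ and the trace are nonzero rational functions. \pfend

For rank conditions that are invariant under changes of basis on the bonds, the tensors in an example need not be isometries. One can perturb them to injective maps and then make them isometric by successive QR decompositions.

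\emph{Injectivity.} On the bond space $(\cc^d)^{\otimes r}$, take $r$ tensors $A^s=\ket s\otimes\id\otimes\bra0$ followed by $r$ tensors $A^s=\ket0\otimes\id\otimes\bra s$. Their products are
\begin{equation}\label{wires}
A^{s_1}\cdots A^{s_{2r}}=\ket{s_1\cdots s_r}\bra{s_{r+1}\cdots s_{2r}}.
\end{equation}
Hence, almost surely, the $A_I^s$ form a basis of $M_D$ when $|I|=2\ell$, and they span $M_D$ for longer $I$. A tensor can then be cancelled from either end of a vanishing product. For $I=[n+1,n+2\ell]$, let $\gamma_n>0$ be the least eigenvalue of the form $Y\mapsto\sum_s|\tr[YA_I^s]|^2$. Then, for every density matrix $\sigma$,
\begin{equation}\label{doeblin}
\sum_sA_I^s\sigma A_I^{s\dagger}\ge\gamma_n\id .
\end{equation}

\emph{Schmidt ranks.} Up to $\ell$ nested maximally entangled pairs across a cut form a staircase state. So all Schmidt ranks are almost surely maximal, and $\Pi_n=V_nV_n^\dagger$ for $\ell\le n\le N-\ell$. Pairs across two cuts $2\ell$ sites apart show that blocks of $2\ell$ sites are injective near the ends as well, as needed for the known case $k\ge2\kappa-1$.

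We also use the usual intersection property \cite{FNW,PG}: for $z=\lfloor N/2\rfloor$,
\begin{equation}\label{inter}
\ran\Pi_{z+2\ell}\cap\ran\Pi'_{z+1}=\cc\ket\psi .
\end{equation}
Indeed, write $\ket\psi=\mathsf LA_I\mathsf R$ with $I=[z+1,z+2\ell]$. A vector in the intersection equals $\mathsf LA_I\mathsf R'=\mathsf L'A_I\mathsf R$. Injectivity gives $\mathsf L\otimes\mathsf R'=\mathsf L'\otimes\mathsf R$, so $\mathsf R'$ is a multiple of $\mathsf R$.

\emph{Reflection.} Where the Schmidt ranks are maximal, $\Pi_n$ and $\Pi'_n$ are rational in the gates. The mirror image of a staircase state is a staircase state. So if a linear map built from $\psi$ and these projectors is almost surely injective, its mirror image is injective at one point, and hence almost surely.

\subsection{Determination}

For $O$ on $[n-\ell+1,n]$ put $\Phi_n(O)=V_n^\dagger OV_n$. This map from $M_D$ to $M_D$ depends on at most $\ell$ gates and is the identity when all gates are. It is therefore almost surely invertible. As $\Pi_{n-1}\le V_{n-1}V_{n-1}^\dagger$, Eq.~(\ref{gn}) is solved by
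\begin{equation}
g_n=(\Phi_{n-1}^{-1}\otimes{\rm id})\big(V_{n-1}^\dagger(\id-\Pi_n)V_{n-1}\big).
\end{equation}
This justifies Sec.~\ref{S:rec}. We have $\|g_n\|\le C\|\Phi_{n-1}^{-1}\|$, and the variables $\log^+\|\Phi_n^{-1}\|$ have at most $\ell+1$ different distributions, each with finite mean. A union bound gives $\max_n\|g_n\|\le e^N$ with probability tending to one. Equation~(\ref{sweep}) then proves Theorem~\ref{T2}(b).

By Eq.~(\ref{inter}), $\id-\ket\psi\bra\psi$ is bounded by a multiple of $(\id-\Pi_{z+2\ell})+(\id-\Pi'_{z+1})$. Equation~(\ref{sweep}) and its mirror image give $\alpha_k\ge\alpha_\kappa\ge c\,2^{-N/2}$ for all $k\ge\kappa$.

For Theorem~\ref{T1}(a), let $f$ map the gates to the $\ell$-site reductions, and let $\pi$ map them to $(\Pi_n)_{\ell<n\le N-\ell}$. The differential of $f$ has rank at most $ND^2$. Varying $A_n$ fixes the earlier projectors and moves $\Pi_n$ through the Grassmannian of $D$-planes in $\cc^{dD}$. So the differential of $\pi$ has rank at least $2(d-1)D^2(N-2\ell)$, which is larger when $N>4\ell$. Near almost every point $f$ has constant rank. Its level set there is a manifold on which $\pi$ is not constant.

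\subsection{Absence of witnesses in the bulk}

Let $\fh_a^m$ be the real space of Hermitian operators on $[a,a+m-1]$ whose partial trace over site $a$ vanishes, with $\fh_a^0=0$ and intervals truncated at $N$. A Hamiltonian of range $m$ is uniquely a constant plus $\sum_ah_a$ with $h_a\in\fh_a^m$.

An eigenvalue equation for an MPS leads to telescoping tensor equations \cite{Garre}. Our key step is to compare two continuations of the same chain in an equation of this type.

\begin{lemma}\label{L:fork}
Let $1\le m\le2\ell$, let $A_1,\dots,A_m,A'_m$ be independent random isometries as above, and put $A'_j=A_j$ for $j<m$. Almost surely the following holds. If $h,h'\in\fh_1^m$ satisfy
\begin{equation}\label{fork}
\begin{split}
h\,A_1\cdots A_m&=BA_m+A_1F,\\
h'A'_1\cdots A'_m&=BA'_m+A'_1F'
\end{split}
\end{equation}
for some $B\in M_D\otimes\cH_{[1,m-1]}$ and $F,F'\in M_D\otimes\cH_{[2,m]}$, then $h=h'\in\fh_1^{m-1}$.
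\end{lemma}

\pf The system is real linear in $(h,h',B,F,F')$. For $m\ge2$ it has the solutions $h=h'=o\in\fh_1^{m-1}$, $B=oA_{[1,m-1]}+A_1Y$, $F=-YA_m$, $F'=-YA'_m$, with $Y\in M_D\otimes\cH_{[2,m-1]}$. For $m=1$ it has the solutions $h=h'=0$, $B=-F=-F'\in\cc\id$. These families have constant dimension as long as $A_1$ is an injective map. By Lemma~\ref{L:gen}, it suffices to give an example with no other solutions.

\emph{The case $m=1$.} Choose unit vectors $v_1,\dots,v_D$ spanning $\cc^d$, no two parallel or orthogonal. Let $A_1=\diag(v_1,\dots,v_D)$ and $A'_1=TA_1$, with $T$ the Fourier matrix. The off-diagonal entries of the first equation read $B_{ij}v_j+F_{ij}v_i=0$, so $B$ and $F$ are diagonal. The diagonal entries make every $v_i$ an eigenvector of $h$. As $h$ is Hermitian and traceless, $h=0$ and $B=-F$. In the same way $h'=0$, and $T^\dagger BT=-F'$ is diagonal. Since $T$ has no zero entry, $B$ is scalar.

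\emph{The case $m=2$, $D=d$.} Take $v_1,\dots,v_d$ as before and put $\Delta=\diag(v_1,\dots,v_d)$. Let $\ft$ be the algebra of operators diagonal in the basis $(v_j)$, let $e_j$ be its minimal idempotents, and let $\ft_0$ be its traceless part. We note that
\begin{equation}\label{star}
x\in\ft^\dagger,\quad xv_i\in\cc v_i\ \text{for some }i\quad\Longrightarrow\quad x\in\cc\id .
\end{equation}
Indeed, every $\bra{v_j}$ is a left eigenvector of $x$, and $\langle v_j|v_i\rangle\ne0$ forces all eigenvalues to coincide. In particular $\ft\cap\ft^\dagger=\cc\id$.

Choose unitaries $T,T'$ such that the columns of $\id,T,T'$ are mutually unbiased bases. The eigenbases of the clock operator, the shift operator and their product provide these in every dimension. Set $A_1=\Delta$, $A_2=T\Delta$, $A'_2=T'\Delta$. The first equation becomes
\begin{equation}\label{entries}
T_{ij}\,h(v_i\otimes v_j)=(BT)_{ij}\otimes v_j+v_i\otimes F_{ij}.
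\end{equation}
So $h$ has no matrix element that changes both labels, that is, $h\in\ft\otimes M_d+M_d\otimes\ft$. Being Hermitian, it also lies in $\ft^\dagger\otimes M_d+M_d\otimes\ft^\dagger$. Decompose $M_d$ into $\cc\id$, $\ft_0$, $\ft_0^\dagger$ and a traceless complement. Since $\tr_1h=0$, we obtain
\[
h\in o\otimes\id+\ft_0^\dagger\otimes\ft_0+\ft_0\otimes\ft_0^\dagger
\]
with $o$ Hermitian and traceless. Write the middle component as $\sum_jx_j\otimes e_j$, where $x_j\in\ft_0^\dagger$ and $\sum_jx_j=0$.

Modulo $v_i$ in the first factor, Eq.~(\ref{entries}) gives $(BT)_{ij}\equiv T_{ij}(o+x_j)v_i$. Hence
\[
B_{ir}\equiv X_{ir}v_i,\qquad X_{ir}=\delta_{ir}o+\sum_jT_{ij}\overline{T_{rj}}\,x_j .
\]
The second equation gives the same with primed $T,o,x_j$ and the same $B$. So $v_i$ is an eigenvector of $X_{ir}-X'_{ir}$. For $r\ne i$ this operator lies in $\ft_0^\dagger$, and it vanishes by (\ref{star}). Thus, for every linear functional $f$, the matrix
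\[
T\diag(f(x_j))T^\dagger-T'\diag(f(x'_j))T'^\dagger
\]
is diagonal. Traceless matrices that are diagonal in different unbiased bases are orthogonal in the trace inner product. So both terms vanish, and $x_j=x'_j=0$. By Hermiticity $h=o\otimes\id$ and $h'=o'\otimes\id$. The case $r=i$ now gives $o-o'\in\ft\cap\ft^\dagger$, so $o=o'$.

\emph{The general case $m\ge2$.} Write $\cc^D=\cc^d\otimes(\cc^d)^{\otimes(\ell-1)}$. Since $m-2\le2(\ell-1)$, Eq.~(\ref{wires}) supplies tensors $\Omega_2,\dots,\Omega_{m-1}$ on the second factor whose products $\Omega^t$ are linearly independent. Take $A_1=\Delta\otimes\id$, $A_j=\id\otimes\Omega_j$ for $1<j<m$, $A_m=T\Delta\otimes\id$ and $A'_m=T'\Delta\otimes\id$.

In Eq.~(\ref{fork}), fix the physical index $s$ of the middle sites and apply to the second bond factor a functional dual to $\Omega^t$. This shows that the two-site operators $\bra sh\ket t$ and $\bra sh'\ket t$ solve the equations of the previous case, with a common $B$. So do the Hermitian operators $\bra\xi h\ket\xi$ and $\bra\xi h'\ket\xi$, for every vector $\xi$ on the middle sites. By the previous case and polarization, $h=h'$ acts trivially on site $m$.

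Subtracting one of the known solutions leaves $BA_m+A_1F=0=BA'_m+A_1F'$. The ranges of the $A_m^s$ span $\cc^D$, so $(\id-A_1A_1^\dagger)B=0$. Hence $B=A_1Y$, $F=-YA_m$ and $F'=-YA'_m$. \pfend

For an interval $I$, let $q_I$ project onto the orthogonal complement of $\{\sum_s\tr[YA_I^s]\ket s:Y\in M_D\}$. Then $q_I\ket\psi=0$, and $q_{I'}\le q_I$ for $I'\subset I$. Call an operator $H$ \emph{silent on $I$} if $q_IHA_J=0$, where $J$ is any interval containing $I$ and the support of $H$. The choice of $J$ does not matter, because tensors can be cancelled. Silence passes to subintervals, and operators supported outside $I$ are silent on $I$. In the next statement we extend the sequence of independent tensors to all integers.

\begin{proposition}\label{P:rigid}
There is $L=L(d,\kappa)$ such that, almost surely, if a finite sum $H=\sum_bh_b$ with $h_b\in\fh_b^{2\ell}$ is silent on $[a-L,a]$, then $h_a=0$.
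\end{proposition}

\pf Fix $1\le m\le2\ell$. For $n\ge2\ell$, let $E_n$ be the space of sums $\sum_{b=2-m}^nh_b$, $h_b\in\fh_b^m$, that are silent on $[1,n]$. It depends only on $A_{2-m},\dots,A_{n+m-1}$. By Lemma~\ref{L:gen} its dimension is almost surely a constant $\nu_n$. For $n>2\ell$, dropping $h_n$ maps $E_n$ to $E_{n-1}$.

We first derive an equation for the dropped term. Let $(\tilde A_s)$ be the basis of $M_D$ dual to $(A^s)=(A^s_{[n-2\ell,n-1]})$ under the trace pairing. Then $\sum_s\tr[YA^s]\tilde A_s=Y$ and $\sum_s\tilde A_sA^s=D\id$. Define $\mathcal L:\cc^D\otimes\cH_{[2-m,n-1]}\to\cc^D$ by
\[
\mathcal L(\xi\otimes\ket r\ket s)=D^{-1}\tilde A_s\big(A^r_{[2-m,n-2\ell-1]}\big)^\dagger\xi .
\]
The second identity gives $\mathcal LA_{[2-m,n-1]}=\id$. The first gives $\sum_s\tr[YA^sA_n^t]\tilde A_s=A_n^tY$. Hence $\mathcal L\otimes\id_n$ maps the kernel of $q_{[n-2\ell,n]}$, and so that of $q_{[1,n]}$, into the range of $A_n$. Applying $\mathcal L$ to $(H_-+h_n)A_{[2-m,n+m-1]}$, where $H_-+h_n\in E_n$, we obtain
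\begin{equation}\label{step}
h_nA_{[n,n+m-1]}=BA_{n+m-1}+A_nF
\end{equation}
for some $F$. Here $B=-\mathcal LH_-A_{[2-m,n+m-2]}$ does not involve the last tensor $A_{n+m-1}$.

If $H_-=0$, then $B=0$, and Lemma~\ref{L:fork} with $h'=0$, $F'=0$ gives $h_n=0$. So $E_n\to E_{n-1}$ is injective. The nonnegative integers $\nu_n$ are thus nonincreasing, and we may fix $n=n_m$ with $\nu_n=\nu_{n-1}$. For this $n$ the map is almost surely bijective.

Now replace $A_{n+m-1}$ by an independent copy. The space $E_{n-1}$ is unchanged, and the new map is also bijective. So every $H_-\in E_{n-1}$ extends in both chains, and the two extensions obey Eq.~(\ref{step}) with the same $B$. Lemma~\ref{L:fork} gives $h_n\in\fh_n^{m-1}$. By translation, almost surely for every $b$, a sum of range $m$ that is silent on $[b-n_m+1,b]$ has $h_b\in\fh_b^{m-1}$.

Consequently, if a sum of range $m$ is silent on $[a',a]$, all its terms that meet $[a'+n_m+2\ell,a]$ have range $m-1$. Their sum is silent on this shorter interval. Repeating the argument for $m=2\ell,\dots,1$ proves the claim for any $L\ge\sum_m(n_m+2\ell)$. \pfend

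\subsection{Local control of the reductions}

Let $\Lambda$ be the set of sites $a$ with $[a-L-2\ell,a+4\ell]\subset[\ell+1,N]$, and put $q_a=q_{[a-L,a]}$. For every site $b$, fix a basis $(Q_{b\nu})_{\nu\ge1}$ of $\fh_b^{2\ell}$ that is orthonormal in the trace inner product on its window, using translates of one basis in the bulk.

\begin{lemma}\label{L:control}
For $L$ large enough, almost surely for every $a\in\Lambda$ there are Hermitian operators $G_{a\mu}$, $0\le\mu\le\dim\fh_a^{2\ell}$, on $[a-L-2\ell,a+2\ell]$ such that
\begin{equation}\label{dual}
\avg{\mi[G_{a\mu},Q_{b\nu}]}=\delta_{ab}\delta_{\mu\nu}\quad\text{for all }b\text{ and }\nu\ge1,
\end{equation}
and $G_{a0}\ket\psi$ is a unit vector in $\ran q_a$. The norms $\|G_{a\mu}\|$ and $1/\gamma_a$ are bounded by a number $K_a\ge1$ that is a fixed function of the tensors on $[a-L-2\ell,a+4\ell]$ and satisfies $\mathbb E\log K_a<\infty$.
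\end{lemma}

\pf Put $q=q_a$ and $J=[a-L-2\ell,a+2\ell]$. For Hermitian $X$ on $J$, the operator $G=\mi[q,X]$ satisfies $-\mi G\ket\psi=qX\ket\psi$, so that
\begin{equation}\label{form}
\avg{\mi[G,H]}=2\re\avg{XqH}
\end{equation}
for Hermitian $H$. This vanishes if $H$ is supported outside $[a-L,a]$. It remains to consider $H$ in $\mathcal W=\bigoplus_{a-L-2\ell<b\le a}\fh_b^{2\ell}$.

On $\mathcal W$, the right side of Eq.~(\ref{form}) is a positive semidefinite form, a localized version of the correlation matrix of Ref.~\cite{Qi}. By Eq.~(\ref{doeblin}),
\[
\|qXA_J\|_2^2\ge\|qX\ket\psi\|^2\ge\gamma_{a+2\ell}\|qXA_J\|_2^2 .
\]
Its kernel therefore consists of the silent operators. Its nonzero eigenvalues are at least $2\gamma_{a+2\ell}s^2$, where $s$ is the least nonzero singular value of $X\mapsto qXA_J$. By Proposition~\ref{P:rigid}, the coefficient of $Q_{a\mu}$ vanishes on the kernel. This functional is thus represented by some $X\in\mathcal W$ of norm at most $C/(\gamma_{a+2\ell}s^2)$, which gives $G_{a\mu}$ for $\mu\ge1$.

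For $\mu=0$ take $X=O+O^\dagger$, with $O=qO(\id-q)$ on $[a-L,a]$. These $O$ form a space of real dimension $2D^2(d^{L+1}-D^2)$, which exceeds $\dim\mathcal W\le(L+2\ell)D^4$ for large $L$. So some $O\ne0$ makes Eq.~(\ref{form}) vanish on $\mathcal W$. We have $\|O\ket\psi\|^2\ge\gamma_as'^2\|O\|_2^2$, where $s'$ is the least singular value of $Y\mapsto\sum_t\tr[YA^t_{[a-L,a]}]\ket t$. Normalize $O$ so that $\|O\ket\psi\|=1$. Lemma~\ref{L:gen}, applied to $s$, $s'$, $\gamma_a$ and $\gamma_{a+2\ell}$, gives the claim about $K_a$. \pfend

If $\ket\psi$ is an eigenvector of a Hamiltonian $H$ of range $2\ell$, then $\avg{[G_{a\mu},H]}=0$. So $h_a=0$ for all $a\in\Lambda$, which proves the last assertion of Theorem~\ref{T1}(c).

\subsection{A distant state with almost the same reductions}

Let $w=L+4\ell+1$. Given Hermitian $Y_a$ on $[a-L-2\ell,a+2\ell]$ for $a\in\Lambda$, arrange the gates $e^{-\mi Y_a}$ into $w$ layers according to $a\bmod w$, and call the circuit $U$. There is a light cone radius $R=R(w)\ge w$ with the following property. If $O$ is supported within distance $w$ of $b$, then $U^\dagger OU=U_b^\dagger OU_b$, where $U_b$ keeps only the gates with $|a-b|\le R$. When all $\|Y_a\|\le1$,
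\begin{equation}\label{taylor}
\Big\|U_b-\id+\mi\!\!\sum_{|a-b|\le R}\!\!Y_a\Big\|\le C\max_{|a-b|\le R}\|Y_a\|^2 .
\end{equation}

Put $\tau=(4/3)^{1/R}$. Let $\cZ\subset\Lambda$ be a nonempty set with spacing greater than $4R+2\ell$, and let $M$ satisfy
\begin{equation}\label{good}
\log K_b\le M\tau^{|b-z|}\qquad(b\in\Lambda,\ z\in\cZ).
\end{equation}
For a parameter $\lambda\ge\max(1,8M)$ define
\[
u_b=\exp\big(-\lambda\tau^{\dist(b,\cZ)}\big),\qquad\theta=e^{-\lambda-M}.
\]
Then $K_b\le u_b^{-1/8}$, and $u_a\le u_b^{3/4}$ whenever $|a-b|\le R$. Choose
\[
Y_a=\theta\,1_{\cZ}(a)\,G_{a0}+\sum_{\mu\ge1}x_{a\mu}G_{a\mu},
\]
with real $x$ in the compact convex set given by $\sum_\mu|x_{a\mu}|\le u_a^{5/4}$ for all $a\in\Lambda$. The sum over $\mu$ has norm at most $u_a^{9/8}$, and $\|Y_a\|\le2u_a$. By Eqs.~(\ref{dual}) and (\ref{taylor}),
\begin{equation}\label{change}
\avg{U^\dagger Q_{b\nu}U}-\avg{Q_{b\nu}}=x_{b\nu}+r_{b\nu}(x),
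\end{equation}
where $x_{b\nu}=0$ for $b\notin\Lambda$, the remainder is continuous, and $\sum_\nu|r_{b\nu}(x)|\le Cu_b^{3/2}$.

For large $\lambda$ this bound is at most $u_b^{5/4}$. Then $x\mapsto(-r_{b\nu}(x))_{b\in\Lambda}$ maps the convex set into itself, and it has a fixed point by Brouwer's theorem. At that point Eq.~(\ref{change}) vanishes for all $b\in\Lambda$. Every observable on a window of $2\ell$ sites is a combination of $\id$ and the $Q_{b\nu}$ with $b$ in that window. So $\ket\phi=U\ket\psi$ has the same reductions as $\ket\psi$ on such windows inside $\Lambda$, and
\begin{equation}\label{close}
\epsilon_{2\ell}(\phi)\le C\max_{b\notin\Lambda}u_b .
\end{equation}
On the other hand, $q_z\ket\psi=0$ and Eq.~(\ref{taylor}) give, for $z\in\cZ$,
\begin{equation}\label{far}
\|q_z\ket\phi\|=\|q_zU_z\ket\psi\|\ge\theta-Ce^{-9\lambda/8}\ge\theta/2 .
\end{equation}
All these estimates hold for every $\lambda\ge\lambda_0(d,\kappa,M)$.

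\emph{Upper bound in Theorem~\ref{T1}(c).} Take $\cZ=\{\lfloor N/2\rfloor\}$ and $M=\max_b\log K_b$. The infidelity is at least $e^{-2\lambda-2M}/4$, while $\epsilon_{2\ell}(\phi)\le C\exp(-\lambda\tau^{N/2-C})$. Letting $\lambda\to\infty$ gives $\alpha_k\le\alpha_{2\ell}\le2\tau^{C-N/2}$ for $k\le2\ell$.

\emph{Proof of Theorem~\ref{T2}(a).} The sequence $\log K_b$ is stationary, finitely dependent and integrable. By the law of large numbers, with probability tending to one,
\[
\sum_{z=1}^N\sum_{b\in\Lambda}\tau^{-|b-z|}\log K_b\le CN .
\]
For $M=12C$, the inner sum exceeds $M$ for at most $N/12$ sites $z$. We can therefore choose $\cZ$ in the middle third of the chain, with the required spacing, so that Eq.~(\ref{good}) holds and $|\cZ|\ge cN$. Fix $\lambda=\lambda_0$, which is now independent of $N$. Equation~(\ref{close}) gives $\epsilon_{2\ell}(\phi)\le\exp(-e^{cN})$.

The projectors $\tilde q_z=U^\dagger q_zU$ are supported on the disjoint intervals $[z-2R,z+2R]$, and
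\[
|\langle\psi|\phi\rangle|^2\le\bra\psi\prod_{z\in\cZ}(\id-\tilde q_z)\ket\psi .
\]
Measure them on $\ket\psi$ from right to left. When $z$ is reached, only sites beyond $n+2\ell$ have been measured, where $n=z+2R$. The conditional state on $[1,n+2\ell]$ is still supported in $\ran V_{n+2\ell}$. By Eq.~(\ref{doeblin}), its reduction to $[1,n]$ is at least $\gamma_nV_nV_n^\dagger\ge\gamma_n\psi_{[1,n]}$. By Eqs.~(\ref{good}) and (\ref{far}), the outcome $\tilde q_z=1$ has conditional probability at least $\exp(-M\tau^{2R})\theta^2/4\ge c$. The fidelity is thus at most $(1-c)^{|\cZ|}$. \pfend

\subsection{The exponent for the shortest window}

It remains to prove $\alpha_\kappa\le C2^{-N/2}$. For this the disturbance must be squared at every site, which requires one more generic property.

\begin{lemma}\label{L:edge}
Let $\ell+2\le n\le N-\ell$. Almost surely, if $h$ is Hermitian on $[n-\ell,n]$, $\tr_nh=0$ and $(\id-\Pi'_n)\Pi_{n-2}h\ket\psi=0$, then $h=0$.
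\end{lemma}

\pf Write $\ket\psi=V_{n-2}A_{n-1}A_n\mathsf R$, where $\mathsf R$ has rank $D$. Vectors in $\ran\Pi'_n$ end in the factor $A_n\mathsf R$. Applying $V_{n-2}^\dagger$ and cancelling $\mathsf R$ gives
\[
(V_{n-2}^\dagger hV_{n-2})A_{n-1}A_n=BA_n
\]
for some $B$. We need one example in which this forces $(h,B)=0$. Let the gates in $V_{n-2}$ be identities, so that the bond space is identified with the sites $[n-\ell-1,n-2]$. Take $A_{n-1}=\Delta\otimes\id$ and $A_n=T\Delta\otimes\id$ as in Lemma~\ref{L:fork}. The first factor corresponds to site $n-\ell-1$, on which $h$ does not act.

For a vector $\xi$ on $[n-\ell,n-2]$, the two-site operator $h_\xi=\bra\xi h\ket\xi$ then satisfies Eq.~(\ref{entries}) with $F=0$. Hence $h_\xi\in M_d\otimes\ft$. By Hermiticity $h_\xi\in M_d\otimes\id$, so $h_\xi=0$. Thus $h=0$, and then $B=0$. \pfend

Put $z=\lfloor N/2\rfloor$, $r=w+2\ell+1$ and $j_*=z-r-\ell$. Define the increasing projectors
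\[
P_j=\Pi_{z-r-j}\Pi'_{z+r+j},\qquad0\le j\le j_* .
\]
Let $\mathcal E_{-1}$ be the real space of Hamiltonians of range $\kappa$ with $\avg H=0$, and let $\mathcal E_j=\{H\in\mathcal E_{-1}:P_jH\ket\psi=0\}$. These spaces decrease. We claim that
\begin{equation}\label{faces}
P_jHP_{j-1}=0\qquad(H\in\mathcal E_j,\ 1\le j\le j_*).
\end{equation}

For $|a-z|\le2\ell$ the operator $G_{a\mu}$ commutes with $P_j$, so $\avg{[G_{a\mu},H]}=0$ and $h_a=0$. Thus $H=H_L+H_R$, with $H_L$ supported on $[1,z]$ and $H_R$ beyond $z+2\ell$. With $p=z-r-j$ and $p'=z+r+j$, we get $\Pi_pH_L\ket\psi=-\Pi'_{p'}H_R\ket\psi$. The left side lies in $\ran\Pi'_{z+1}$ and the right side in $\ran\Pi_{z+2\ell}$. By Eq.~(\ref{inter}) both are multiples of $\ket\psi$. After moving a constant from $H_L$ to $H_R$, both vanish.

Suppose that the last site $n$ on which $H_L$ acts nontrivially satisfies $n\ge p+2$. Then $\Pi_{n-2}H_L\ket\psi=0$. Write $H_L=H'+h$ with $H'$ on $[1,n-1]$ and $\tr_nh=0$. The nonzero operator $h$ acts on $[n-\ell,n]$, and $(\id-\Pi'_n)H'\ket\psi=0$. This contradicts Lemma~\ref{L:edge}. So $H_L$ acts on $[1,p+1]$, and $\Pi_pH_L\ket\psi=0$ implies $\Pi_pH_L\Pi_{p+1}=0$. Together with the mirror argument for $H_R$, this proves Eq.~(\ref{faces}).

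From now on, implied constants may depend on $\psi$. Choose complements $\mathcal E_{j-1}=\mathcal E_j\oplus\mathcal C_j$. The unit vector $\ket\chi=-\mi G_{z0}\ket\psi$ lies in $\ran P_0$, is orthogonal to $\ket\psi$, and satisfies $\re\bra\chi H\ket\psi=0$ on $\mathcal E_{-1}$. For real $t$ and $X_j\in\mathcal C_j$ set
\[
\ket\eta=t\ket\chi+\sum_{j=0}^{j_*}P_jX_j\ket\psi ,
\]
which is orthogonal to $\ket\psi$. The expectation of $H\in\mathcal E_{-1}$ in the unnormalized vector $\ket\psi+\ket\eta$ is
\begin{equation}\label{fH}
f(H)=2\sum_i\re\avg{X_iP_iH}+\bra\eta H\ket\eta .
\end{equation}

We require $f=0$ on $\mathcal C_0\oplus\dots\oplus\mathcal C_{j_*}$. For $H\in\mathcal C_j$ only the terms with $i\ge j$ contribute to the sum, and the term $i=j$ is a positive definite form on $\mathcal C_j$. The linear part of the system is therefore block triangular and invertible. The implicit function theorem gives a solution for small $t$ with all $X_j=O(t^2)$.

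Let $s_j=\sum_{i\ge j}\|X_i\|$. For $2\le j\le j_*+1$, split $\ket\eta$ into a part in $\ran P_{j-2}$, the term $P_{j-1}X_{j-1}\ket\psi$, and a remainder of norm at most $s_j$. By Eq.~(\ref{faces}), for $H\in\mathcal E_{j-1}$ of norm one,
\begin{equation}\label{quad}
\bra\eta H\ket\eta=O(s_{j-1}^2+|t|s_j).
\end{equation}
For $2\le j\le j_*$, the equations on $\mathcal C_j\oplus\dots\oplus\mathcal C_{j_*}$ now give $s_j=O(s_{j-1}^2+|t|s_j)$, and so $s_j=O(s_{j-1}^2)$ for small $t$. Starting from $s_1=O(t^2)$ we obtain $s_j=O(t^{2^j})$.

On $\mathcal E_{j_*}$ the sum in Eq.~(\ref{fH}) vanishes, and Eq.~(\ref{quad}) bounds $f$ by $O(s_{j_*}^2)$. The normalized state therefore has $\epsilon_\kappa=O(t^{2^{j_*+1}})$, while its infidelity is $t^2(1+o(1))$. Hence $\alpha_\kappa\le2^{-j_*}\le C2^{-N/2}$, which completes the proof of Theorem~\ref{T1}. \pfend

\end{document}
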